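# Minimax Change-Point Recovery for Dynamic Functional Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The channels of multivariate functional data often split into groups whose members are linear combinations of one another, and these relations change at unknown times. Zhang, Yan, Lee and Shi (2018) proposed a fused LASSO for this model. Their main theorem states that its change points are consistent, provided that it finds the right number of them. We show that this proviso can fail with probability tending to one. We then construct an estimator that needs no such proviso, and we determine the minimax rates of the problem. One explicit function of the sample size, subspace dimension, noise level and jump size gives both the segment length needed to count the changes and the error in locating them. The bounds are non-asymptotic and match up to constants, with no logarithmic gap. They show that low-dimensional function spaces can reduce the cost of noisy regressors by a polynomial factor. The groups are also recovered exactly, with no condition on subspace affinities.

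# 1 Introduction

Multivariate functional data record many channels of a system over time, usually for several repetitions of one task. A concrete example is the gesture tracking experiment of Zhang et al. (2018), where 54 joint coordinates are followed while a person bows and then throws. During one gesture, joints that move together obey nearly exact linear relations. When the gesture changes, so do the relations. Sensors in a manufacturing chamber behave similarly when the process enters a new stage.

Two features make these changes hard to find. First, every channel is noisy, so a regression of one channel on the others has errors in its regressors. Second, the amplitude of the curves varies within a segment. Together they make the regression coefficients of the observed data drift even when the true relations stay fixed. A third feature helps: the curves of a group lie in a function space of low dimension, so some of the noise can be removed. This paper quantifies the combined effect of all three.

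Section 2 reviews earlier work. Section 3 gives the model, the estimator, and matching upper and lower bounds. Section 4 treats computation and recovery of the groups. Section 5 works out three special cases, and Section 6 concludes. The proofs are in the Appendices.

# 2 Literature Review

The closest work is the dynamic functional subspace learning (DFSL) of Zhang et al. (2018), whose analysis follows Harchaoui and Lévy-Leduc (2010) and Kolar and Xing (2012). Let $N$ be the sample size and $\xi_{\min}$ the smallest coefficient jump. Their Theorem 2 assumes that the estimated number of segments is correct. It then bounds the location error by any $\delta_N\to0$ with $N\delta_N\xi_{\min}^2/\log N\to\infty$. Their Theorem 3 excludes false links between groups under an affinity condition, with a probability bound that does not tend to one with $N$. For a single stream, Xu et al. (2020) replaced the fused penalty by a penalty on the number of segments and proved consistency of the relative locations. Neither result gives a finite-sample rate or a lower bound.

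For high-dimensional regression, Rinaldo et al. (2021) and Wang et al. (2021) obtained nearly optimal localization rates, but with exactly observed regressors. Pešta (2019) allowed measurement error and treated one change in fixed dimension. Without change points, Belloni et al. (2017) studied sparse errors-in-variables regression, and Agarwal and Singh (2021) and Meza and Singh (2025) used spectral cleaning of noisy low-rank regressors and instruments.

Changes in factor loadings are also related. Liu and Zhang (2019) estimated one break fraction. Duan et al. (2025) proved exact asymptotic recovery of several changes of loading space, with pervasive factors and segments proportional to the series length. Zhang, Cen and Cho (2026) treated tensor factor models. In our setting the total rank may be proportional to the number of channels, one channel alone may change, and a segment may be a single grid point.

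Our contribution is twofold. We give an estimator with finite-sample guarantees for the number of changes, their locations and the groups. We also prove that its change-point rates are minimax optimal. To our knowledge, these rates are new.

Several tools are borrowed. Splitting Gaussian data into independent copies is data fission (Rasines and Young 2023; Leiner et al. 2025). Our moment constraints are of Dantzig type (Candès and Tao 2007), and the one-sided projection is motivated by Cai and Zhang (2018). Keeping the shortest significant intervals follows Pilliat et al. (2023) and Fryzlewicz (2024). The final bisection is close in spirit to Kovács et al. (2024).

# 3 Instrumented Functional Subspace Learning

Section 3.1 states the model, Section 3.2 constructs the estimator, and Section 3.3 gives its properties.

## 3.1 Modeling Multivariate Functions via Linear Relations

We observe $N$ samples of $p\ge2$ channels at $n$ grid points. Channel $j$ gives the $N\times n$ matrix
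$$Y_j=X_j+E_j,$$
with entries $Y_{ij}(t_k)$. Our scale is that of Zhang et al. (2018) multiplied by $\sqrt n$, so signal entries are of order one. The signals are deterministic. Random signals independent of the noise are covered by conditioning.

For $v\in\mathbb R^p$ write $Xv=\sum_jv_jX_j$, and likewise for other families of matrices. For an interval $J$ of grid indices put
$$\langle A,B\rangle_J=\frac1{N|J|}\sum_{i=1}^N\sum_{k\in J}A_{ik}B_{ik},\qquad \|A\|_J^2=\langle A,A\rangle_J .$$
The segments are $\mathcal T^s=[\tau_{s-1},\tau_s)$, where $1=\tau_0<\dots<\tau_S=n+1$. On each segment the channels are partitioned into unknown clusters.

**Assumption 1 ((A1) Subspace Assumption).** *On each segment, all rows of the matrices $X_j$ of one cluster lie in a function space of dimension at most $d$.*

Let $v_{(l)}$ be $v$ with the coordinates outside cluster $l$ set to zero. For constants $m\ge1$ and $R\ge1$, define the relations of segment $s$ and the admissible vectors of channel $j$ by
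$$\mathcal K_s=\{v: Xv_{(l)}=0\text{ on }\mathcal T^s\text{ for all }l\},\qquad \mathcal V_j=\{v:v_j=1,\ \|v\|_1\le R,\ \|v\|_0\le m+1\}.$$
A self-expression $X_j=Xb$ corresponds to $v=e_j-b$.

**Assumption 2 ((A2) Self-Expressive Assumption).** *On each segment, the matrices $X_j$ of one cluster span a space of dimension at most $m$. Also $\mathcal V_j\cap\mathcal K_s\neq\emptyset$ for all $j$ and $s$.*

**Assumption 3 ((A3) Noise Assumption).** *All noise rows are independent. Those of $E_j$ are $N(0,\Sigma_j)$, where $\Sigma_j\preceq\sigma^2I$ and $\Sigma_j,\sigma$ are known.*

Self-expressive coefficients need not be unique, so we measure jumps through
$$D_s(v)=\min\{\|w\|_1:v-w\in\mathcal K_s\}.$$
This is a seminorm, it is additive over clusters, and $D_s(v)\le\|v\|_1$. The jump and spacing at $\tau_s$ are
$$\xi_s=\max_j\min_{v\in\mathcal V_j}\max\{D_s(v),D_{s+1}(v)\}\le R,\qquad \Delta_s=\min\{|\mathcal T^s|,|\mathcal T^{s+1}|\}.$$
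We have $\xi_s=0$ exactly when every channel can keep the same admissible coefficients across $\tau_s$. We therefore assume $\xi_s>0$. One changed channel is enough.

## 3.2 Change-Point Estimation via Denoised Instruments

We first explain why a new estimator is needed. For $p=2$ and white noise, DFSL minimizes
$$\frac12\sum_{i,k}\{Y_{i2}(t_k)-b_kY_{i1}(t_k)\}^2+\lambda_1\sum_k|b_k-b_{k-1}|+\lambda_2\sum_k|b_k|$$
and reports every $k$ with $\hat b_k\neq\hat b_{k-1}$. For a fixed jump, the tuning conditions of its consistency theorem imply $\lambda_1,\lambda_2=o(N)$.

**Proposition 1.** *Fix $n\ge3$, $\sigma>0$ and $0<\phi_1<\dots<\phi_n\le1$. Let $X_{i1}(t_k)=a_i\phi_k$ with independent random signs $a_i$. Let $X_2=X_1$ before $\tau_1$ and $X_2=-X_1$ from $\tau_1$ on, so that $S=2$. If $\lambda_1,\lambda_2=o(N)$, then DFSL reports $n$ segments with probability tending to one.*

Thus the hypothesis $\hat S=S$ cannot be dropped for DFSL. The cause is attenuation bias, which we remove with instruments.

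**Copies.** Add independent $N(0,\sigma^2I-\Sigma_j)$ noise to each row of $Y_j$. The result $\tilde Y$ has white noise of variance $\sigma^2$. Draw arrays $G_1,\dots,G_6$ with independent $N(0,\nu^2)$ entries, where $\nu^2=6\sigma^2$, and let $\bar G$ be their mean. Put
$$Y^{(c)}=\tilde Y+G_c-\bar G=X+E^{(c)}.$$
Corresponding entries of $E^{(c)}$ and $E^{(c')}$ have covariance $\sigma^2+\nu^2(1_{c=c'}-1/6)=\nu^21_{c=c'}$. So the six copies have independent white noise of variance $\nu^2$.

**Instruments.** Fix a tuning constant $C_0\ge1$. For an interval $J$, put $a=\max(N,|J|)$, $b=\min(N,|J|)$ and $M=ab$. Restrict all matrices to $J$ and, transposing if needed, view them as $a\times b$.

If $b>d$ and $M\ge C_0d^2\sigma^4$, let $\hat P_r$ project onto the top $d$ right singular vectors of $Y_r^{(1)}$. Otherwise let $\hat P_r=I$. The instrument for channel $r$ on $J$ is $W_r=Y_r^{(2)}\hat P_r$. Build $\tilde W_r$ in the same way from copies 4 and 5.

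A *block* is an interval $\{qh+1,\dots,(q+1)h\}\subset[1,n]$, with $q$ an integer and $h\in\{1,2,4,\dots\}$. Given $\alpha\in(0,1)$, define for a block $J$ of length $h$
$$\hat C_J=\big(\langle W_r,Y_j^{(3)}\rangle_J\big)_{r,j},\qquad x_h=2\log\frac{3pn}{\alpha h},\qquad \lambda_J=\nu\sqrt{\frac{2x_h}{Nh}}\,\max_r\|W_r\|_J .$$

**Algorithm 1.**

1. *Detection.* Consider all pairs of blocks $J<J'$ of equal length that are adjacent or separated by one block of that length. Flag the interval $[\min J+1,\max J']$ if, for some $j$, no $v\in\mathcal V_j$ satisfies both
$$\|\hat C_Jv\|_\infty\le R\lambda_J\quad\text{and}\quad\|\hat C_{J'}v\|_\infty\le R\lambda_{J'}.$$
Scan the flagged intervals by increasing length, keeping each one that is disjoint from those already kept. Call the result $I_1<\dots<I_{\hat S-1}$. The *core* $J_s$ is a longest block in $[\max I_{s-1},\min I_s-1]$, where $\max I_0=1$ and $\min I_{\hat S}=n+1$.

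2. *Directions.* Fix $s<\hat S$. For each $j$, let $\hat v^j$ minimize $\|\hat C_{J_s}v\|_\infty$ over $\mathcal V_j$. Let $\hat w^j$ minimize $\|w\|_1$ subject to
$$\|w\|_0\le m(m+1),\qquad \|\hat C_{J_{s+1}}(\hat v^j-w)\|_\infty\le2R\lambda_{J_{s+1}}.$$
Take the $j$ with largest $\|\hat w^j\|_1$, and set $v=\hat v^j$ and $u=\hat w^j/\|\hat w^j\|_1$, with $0/0=0$. Exchange the two cores to obtain $v',u'$. For a block $J$ put
$$T_J=\langle\tilde Wu,Y^{(6)}v\rangle_J-\langle\tilde Wu',Y^{(6)}v'\rangle_J .$$

3. *Bisection.* Start from $[t_-,t_+]=I_s$. While $L=t_+-t_-\ge1$, let $\ell$ be the largest power of two not exceeding $\max(1,L/4)$. Let $J$ be the block of length $\ell$ containing $\lfloor(t_-+t_+)/2\rfloor$. If $T_J>0$, set $t_+=\max J$. Otherwise set $t_-=\min J+1$. Output the remaining point as $\hat\tau_s$.

In Step 3 we always have $J\subset[t_-,t_+]$ and $L<8\ell$. The next value of $L$ is at most $L/2+\ell-1\le3L/4$, so the loop ends after $O(\log n)$ rounds.

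## 3.3 Theoretical Properties

If the signals vanish around $\tau_s$, its location is not identified. We therefore need a restricted eigenvalue condition. Call a vector *sparse* if it has at most $(m+1)^2$ nonzero entries.

**Assumption 4 ((A4) Signal Assumption).** *There are $\rho\in(0,1]$ and $h_0\ge0$ such that, for every interval $J\subset\mathcal T^s$ with $|J|>h_0$ and every sparse $v$,*
$$\max_j\|X_j\|_J\le1,\qquad \|Xv\|_J\ge\rho D_s(v).$$

No stationarity, smoothness or temporal mixing is required. Section 5.1 verifies (A4) with $h_0=0$ for random samples. The rate function is
$$H(\xi,x)=\frac{\sigma^2x}{N\xi^2}+\min\left\{\frac{\sigma^4x}{N\xi^2},\ \ \frac{d\sigma^4x}{N^2\xi^2}+\frac{\sigma^2\sqrt{dx}}{\sqrt N\,\xi}+\frac{d^2\sigma^4}{N}\right\}.\tag{1}$$
The first term is the familiar rate for exactly observed regressors. The minimum is the price of noisy regressors, without and with the use of (A1). Note that $H$ increases in $x$ and that $H(\xi,tx)\le tH(\xi,x)$ for $t\ge1$.

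**Theorem 1.** *(a) Under (A2) and (A3), with probability at least $1-\alpha$ every interval $I_s$ contains a change point. In particular, $\hat S\le S$.*

*(b) Assume (A1)–(A4), and let $C_0\ge C_*$, where $C_*$ depends only on $\rho$ and $R$. Suppose that*
$$\Delta_s\ge360\left\{h_0+C_0H\Big(\xi_s,\log\frac{pn}{\alpha\Delta_s}\Big)\right\},\qquad s=1,\dots,S-1.\tag{2}$$
*Then $\hat S=S$ on an event $\mathcal E$ of probability at least $1-\alpha$. Moreover, for every $s$ and every $x\ge1$,*
$$P\Big(\mathcal E\cap\big\{|\hat\tau_s-\tau_s|>56\,[h_0+C_0H(\xi_s,x)]\big\}\Big)\le e^{-x}.\tag{3}$$

The proof is in Appendix 1. The error in (3) does not involve $p$, $n$ or $S$. Since it is an integer, recovery is exact once the bound is below one. A union bound gives the simultaneous rate $H(\xi_s,\log(S/\alpha))$.

For the converse, fix $d\ge3$, $0<\xi\le1/10$ and an integer $\Delta\ge1$. Let $\mathcal P$ consist of all models with $\Sigma_j=\sigma^2I$ that satisfy (A1)–(A4) with $m=1$, $R=3$, $\rho=1/4$ and $h_0=0$, and that have all $\xi_s\ge\xi$ and all $\Delta_s\ge\Delta$.

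**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every estimator.*

*(a) Let $p$ be even and $n\ge2\Delta$, and let $p=2$ or $N\ge300\log(pn)$. If $\Delta\le cH(\xi,\log(pn/\Delta))$, then*
$$\sup_{\mathcal P}P(\hat S\ne S)\ge1/5 .$$

*(b) Let $S\ge2$ be known, $n\ge2S\Delta$, $x\ge1$ and $h=\lfloor\min\{cH(\xi,x),\Delta\}\rfloor$. Over the models in $\mathcal P$ with $S$ segments,*
$$\sup P\Big(\max_s|\hat\tau_s-\tau_s|\ge h/2\Big)\ge1-(1-e^{-x}/4)^{S-1}.$$

The proof is in Appendix 2. Part (a) shows that (2) is sharp up to a constant for fixed $\alpha$. Part (b) with $S=2$ shows that the tail in (3) is sharp. With $x=1+\log S$, it shows that the $\log S$ in the simultaneous rate is needed. None of the constants depends on $N,n,p,d,S,\sigma,\xi$ or $\Delta$.

# 4 Model Inference

## 4.1 Optimization and Tuning

Algorithm 1 needs no knowledge of $S$, the jumps, the spacings, the clusters or the basis functions. Besides the noise covariance and $\alpha$, it uses the bounds $d,m,R$ and the constant $C_0$. By Theorem 1(a), a poor choice of $d$ or $C_0$ does not affect the control of false detections.

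There are $O(n)$ blocks, and each optimization is a linear program once a support is fixed. The running time is therefore polynomial for fixed $m$, with a factor $p^{O(m^2)}$ for enumerating supports. If $m=p-1$, the sparsity constraints are void and each optimization is one linear program. In that case (A4) is needed for all $v$.

## 4.2 Identifying the Latent Subspaces

We link minimal dependent sets of channels, as in the usual description of the components of a matroid (Oxley 2011). For a nonempty set $A$ of channels, define
$$\delta_s(A)=\min_uD_s(u),\qquad \hat\delta_s(A)=\min_u\|\hat C_{J_s}u\|_\infty,$$
where $u$ is supported on $A$ and $\|u\|_1=1$.

Consider sets with $2\le|A|\le m+1$. Call $A$ a *$\zeta$-circuit* if $\delta_s(A)=0$ and $\delta_s(A')\ge\zeta$ for all nonempty $A'\subsetneq A$. If a cluster has dimension $m_l\ge1$ and more than $m_l$ channels in general position, every $m_l+1$ of them form a $\zeta$-circuit for some $\zeta>0$.

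Given a threshold $\gamma$, link the members of $A$ if $\hat\delta_s(A)\le\lambda_{J_s}$ and $\hat\delta_s(A')>\gamma$ for all nonempty $A'\subsetneq A$. The estimated clusters are the connected components.

**Theorem 3.** *Assume the conditions of Theorem 1(b). Suppose that each cluster of segment $s$ is connected by the $\zeta$-circuits it contains, where $0<\zeta\le1$. If $0<\gamma\le\rho^2\zeta/4$ and*
$$|\mathcal T^s|\ge360\left\{h_0+C_0H\Big(\gamma,\log\frac{pn}{\alpha|\mathcal T^s|}\Big)\right\},$$
*then on $\mathcal E$ the estimated clusters of segment $s$ equal the true ones.*

The proof is in Appendix 3. The conclusion excludes split clusters as well as false links. Different clusters may even have the same function space.

# 5 Analytical Case Studies

## 5.1 Random Samples

Suppose that, on each segment, $X_{ij}(t_k)=\langle a_j,f_{il}(t_k)\rangle$ for $j$ in cluster $l$. Here the loadings $a_j$ and the random factors $f_{il}(t_k)$ lie in the unit ball of $\mathbb R^{m_l}$, with $m_l\le m$. The samples are independent, but dependence over time is arbitrary.

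**Proposition 2.** *Assume that at each time $\mathrm Ef_{il}f_{il}^\top\succeq\phi I$, and that $\mathrm Ef_{il}f_{il'}^\top=0$ for $l\ne l'$. Assume that the convex hull of the $\pm a_j$ in each cluster contains the centered ball of radius $r_0$. If $N\ge8(m+1)^6\phi^{-2}\log(2p^2n/\alpha)$, then with probability at least $1-\alpha$, (A4) holds with $h_0=0$ and $\rho=r_0\sqrt{\phi/2}/(m+1)$.*

The radius $r_0$ is the inradius used by Soltanolkotabi and Candès (2012). The number and sizes of the clusters do not otherwise enter $\rho$.

## 5.2 A Fixed Grid

Let $N\to\infty$ with $n,p,\sigma,\rho,R$ fixed and $h_0=0$, and put $\xi=\min_s\xi_s$. Since $H(\xi,x)\le(\sigma^2+\sigma^4)x/(N\xi^2)$, Theorem 1 with $\alpha\to0$ slowly gives
$$N\xi^2\to\infty\quad\Longrightarrow\quad P(\hat S=S\text{ and }\hat\tau_s=\tau_s\text{ for all }s)\to1 .$$
By Theorem 2(b), this condition is also necessary for exact recovery uniformly over $\mathcal P$. Compared with Theorem 2 of Zhang et al. (2018), both the hypothesis $\hat S=S$ and the factor $\log N/\delta_N$ are gone.

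Our definition of the jump loses nothing in this comparison. Fix $j$, and let $v$ attain the inner minimum in $\xi_s$. Take $w$ with $v-w\in\mathcal K_s$ and $\|w\|_1\le\xi_s$, and take $v^0\in\mathcal V_j\cap\mathcal K_s$. Then $v-w+w_jv^0$ is an exact self-expression of channel $j$ within $\ell_1$ distance $R\xi_s$ of $v$. The same holds on segment $s+1$. So the two sets of valid coefficients are within $2R\xi_s$ of each other. In particular, $\xi\ge\xi_{\min}/(2R)$ when the coefficients are unique.

**Remark 1.** On a fixed grid, a noise variance common to all channels need not be known. Replace $\hat C_{\{k\}}$ by the Gram matrix of the data at time $k$, minus its smallest eigenvalue times $I$. The noise-free Gram matrix is singular by (A2), so this estimates it with error $O_P(N^{-1/2})$. With $\lambda_{\{k\}}=\sqrt{\log N/N}$, inequality (7) below then holds with probability tending to one, by the same proof. Testing adjacent grid points as in Step 1 thus recovers the segmentation whenever $N\xi^2/\log N\to\infty$.

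## 5.3 A Dense and Noisy Grid

Let $p=2$, $n=2N$, $\Delta=N$ and $\sigma^2=\sqrt N$. For fixed $d\ge3$, Theorems 1 and 2 show that the smallest jump for which the changes can be counted is of order $N^{-3/4}$. For $d=n$, when (A1) is void, it is of order $N^{-1/2}$. The functional structure therefore changes the minimax exponent.

# 6 Concluding Remarks

The function $H$ governs both counting and locating changes in the dynamic functional subspace model. The guarantees concern a new estimator, and Proposition 1 shows that they fail for DFSL with its stated tuning.

Several questions remain open. Outside the setting of Remark 1, we assume Gaussian noise of known covariance. We have not optimized the dependence on $\rho$ and $R$, and we claim no optimality for Theorem 3. It would also be useful to avoid enumerating supports when there are many clusters. This paper is theoretical, and the practical choice of $C_0$ has not been studied.

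# Appendices

We write $\lesssim$ for inequalities up to an absolute constant. The facts (F1)–(F5) are listed in Appendix 5.

## Appendix 1: Proof of Theorem 1

Call an interval $J$ *$(\xi,x)$-long* if it lies in one segment, $|J|>h_0$ and $|J|\ge C_0H(\xi,x)$. By (A4),
$$\|Xv\|_J\le D_s(v)\quad\text{for all }v\text{ and all intervals }J\subset\mathcal T^s\text{ with }|J|>h_0.\tag{4}$$

**Lemma 1.** *Let $\epsilon=A_0RC_0^{-1/4}$, where $A_0$ is a large absolute constant. Fix an interval $J$ in one segment with $|J|>h_0$, a number $x\ge2$, a vector $u$ with $\|u\|_1\le1$, and a matrix $B$. With probability at least $1-2e^{-x}$, the following hold for every $\xi\in(0,R]$ for which $J$ is $(\xi,x)$-long:*
$$|\langle Wu-Xu,B\rangle_J|\le\epsilon\|B\|_J,\qquad \nu\sqrt{2x/M}\,\|Wu\|_J\le\epsilon\xi .$$

*Proof.* It suffices to treat the smallest such $\xi$. Put $\pi=d/b$ if a projection is used and $\pi=1$ otherwise. We claim that
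$$\sigma^2x/M\le\xi^2/C_0,\qquad \pi\sigma^4x/M\le\xi^2/C_0.\tag{5}$$
The first bound is immediate. So is the second if the minimum in (1) is its first entry. Otherwise $M\ge C_0d^2\sigma^4$, so either a projection is used or $b\le d$. In both cases $\pi\le d/b$. Then $d\sigma^4x/(bM)\le\xi^2/C_0$ follows from the term $d\sigma^4x/(N^2\xi^2)$ if $b=N$, and from the square-root term if $b=|J|$.

Fix a channel $r$. Write $Y_r^{(1)}=A+\nu G$ on $J$, where $G$ is standard Gaussian and $A$ has rank at most $d$ by (A1). Put $e=\|A(I-\hat P_r)\|_F$, which is zero if no projection is used.

Suppose that a projection is used. Let $P$ be a rank-$d$ orthogonal projector with $AP=A$, and let $\Pi$ project onto the column space of $A$. Expanding $\|Y_r^{(1)}\hat P_r\|_F^2\ge\|Y_r^{(1)}P\|_F^2$ gives
$$e^2\le2\nu\langle A\hat P_r-A,G\rangle+\nu^2\big(\|G\hat P_r\|_F^2-\|GP\|_F^2\big)\le2\nu e\|\Pi G\|_F+\nu^2\big(\Xi^2-\|GP\|_F^2\big).$$
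Here $\Xi$ is the supremum of $\|GP'\|_F$ over rank-$d$ projectors $P'$. It is a 1-Lipschitz function of $G$ with mean at most $\sqrt{da}+\sqrt{db}$. By (F1) and (F2), with probability at least $1-3e^{-t}$,
$$\|\Pi G\|_F\le\sqrt{db}+\sqrt{2t},\qquad \Xi\le\sqrt{da}+\sqrt{db}+\sqrt{2t},\qquad \|GP\|_F^2\ge da-2\sqrt{dat}.$$
Since $b\le\sqrt M$, these imply $e^2\lesssim\sigma^2(d\sqrt M+\sqrt{dat}+t)$.

Write $|Z|_x=(\mathrm E|Z|^x)^{1/x}$. Integrating the tail, and using (5) and $M\ge C_0d^2\sigma^4$, we get
$$\frac{|e|_x^2}{M}\lesssim\frac{d\sigma^2}{\sqrt M}+\sqrt{\frac{\pi\sigma^4x}{M}}+\frac{\sigma^2x}{M}\le3R^2C_0^{-1/2}.$$

With or without projection, $W_r-A=-A(I-\hat P_r)+E_r^{(2)}\hat P_r$. Given $\hat P_r$, the variable $\langle E_r^{(2)}\hat P_r,B\rangle_J$ is centered normal with variance at most $\nu^2\|B\|_J^2/M$. Also $\|E_r^{(2)}\hat P_r\|_F^2/\nu^2$ is $\chi^2_{\pi M}$. Hence
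$$\big|\langle W_r-X_r,B\rangle_J\big|_x\lesssim RC_0^{-1/4}\|B\|_J,$$
$$\frac{\sigma^2x}{M}\,\big|\,\|W_r\|_J\big|_x^2\lesssim\frac{\sigma^2x}{M}\Big(1+\pi\sigma^2+\frac{\sigma^2x}{M}\Big)\le\frac{3R^2\xi^2}{C_0}.$$
By Minkowski's inequality the same bounds hold for $Wu$. Finally, Markov's inequality shows that $|Z|$ exceeds $\exp(1)|Z|_x$ with probability at most $e^{-x}$. ∎

Put $\kappa=\rho^2/20$, and choose $C_*$ so that $\epsilon\le\rho^4/(160R)$. In particular $R\epsilon\le\kappa$.

Let $\mathcal E$ be the event that, for all blocks $J$ and all $r,j$,
$$|\langle W_r,E_j^{(3)}\rangle_J|\le\lambda_J,\tag{6}$$
and that the conclusion of Lemma 1, where applicable, holds with $u=e_r$, $B=X_j$ and $x=x_{|J|}$. Given $W_r$, the inner product in (6) is $N(0,\nu^2\|W_r\|_J^2/M)$. Summing over block lengths,
$$P(\mathcal E^c)\le\sum_h\frac nh\,4p^2e^{-x_h}=\frac{4\alpha^2}9\sum_h\frac hn\le\alpha .$$
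The event $\mathcal E$ depends only on copies 1–3, and the probability bound for (6) uses only (A3).

**Lemma 2.** *On $\mathcal E$, let the block $J\subset\mathcal T^s$ be $(\xi,x_{|J|})$-long, with $\xi\le R$. Then $\lambda_J\le\epsilon\xi$, and every sparse $v$ satisfies*
$$\tfrac12\rho^2D_s(v)-\lambda_J\|v\|_1\le\|\hat C_Jv\|_\infty\le2D_s(v)+\lambda_J\|v\|_1.\tag{7}$$
*In particular, for sparse $v$,*
$$\|v\|_1\le2R\ \text{ and }\ \|\hat C_Jv\|_\infty\le2R\lambda_J\quad\Longrightarrow\quad D_s(v)\le\kappa\xi.\tag{8}$$

*Proof.* The bound on $\lambda_J$ is part of Lemma 1. Let $C=(\langle X_r,X_j\rangle_J)$ and $\bar C=(\langle W_r,X_j\rangle_J)$. The entries of $C$, $\bar C-C$ and $\hat C_J-\bar C$ are bounded by $1$, $\epsilon$ and $\lambda_J$, respectively.

Let $w$ attain $D_s(v)$. Then $Xw=Xv$ on $J$, so $\bar Cv=\bar Cw$. By (A4),
$$\|w\|_1\|Cw\|_\infty\ge w^\top Cw=\|Xv\|_J^2\ge\rho^2\|w\|_1^2 .$$
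Thus $(\rho^2-\epsilon)D_s(v)\le\|\bar Cv\|_\infty\le(1+\epsilon)D_s(v)$, which gives (7). Under the hypotheses of (8), it follows that $D_s(v)\le8R\epsilon\xi/\rho^2\le\kappa\xi$. ∎

**No false detections.** If $[\min J+1,\max J']$ contains no change point, both blocks lie in one segment $\mathcal T^s$. By (6), any $v\in\mathcal V_j\cap\mathcal K_s$ satisfies both constraints of Step 1. So the interval is not flagged. This proves (a).

**The number of changes.** Work on $\mathcal E$ from now on. If $h\ge\Delta_s/24$, then $x_h\le15\log\{pn/(\alpha\Delta_s)\}$, because $pn/\Delta_s\ge2$. Hence (2) implies that
$$\text{every block }J\text{ in }\mathcal T^s\text{ or }\mathcal T^{s+1}\text{ with }|J|\ge\Delta_s/24\text{ is }(\xi_s,x_{|J|})\text{-long}.\tag{9}$$

Let $h$ be the largest power of two not exceeding $\max(1,\Delta_s/12)$. Take the last block of length $h$ ending before $\tau_s$, and the first one starting at or after $\tau_s$. They form a pair in Step 1, they lie in $\mathcal T^s$ and $\mathcal T^{s+1}$, and (9) applies to both.

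If their interval $I$ were not flagged, (8) would give, for each $j$, a $v\in\mathcal V_j$ with $D_s(v),D_{s+1}(v)\le\kappa\xi_s$. This contradicts the definition of $\xi_s$. So $I$ is flagged. It contains $\tau_s$, and $|I|-1\le\Delta_s/4$. (If $h=1$, then $I=\{\tau_s\}$.)

Either $I$ is kept, or it meets a kept interval that is no longer. In the second case, the kept interval contains a change point within $\Delta_s/2$ of $\tau_s$, which must be $\tau_s$. So each $\tau_s$ lies in a kept interval of diameter at most $\Delta_s/4$, which contains no other change point. The kept intervals are disjoint and each contains a change point. Therefore $\hat S=S$ and $\tau_s\in I_s$.

The interval $[\max I_{s-1},\min I_s-1]$ then lies in $\mathcal T^s$ and has length at least $|\mathcal T^s|/2$. Any interval contains a block of at least a quarter of its length. Thus
$$J_s\subset\mathcal T^s,\qquad |J_s|\ge|\mathcal T^s|/8.\tag{10}$$

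**The directions.** Fix $s$ and write $\xi=\xi_s$. By (9) and (10), Lemma 2 applies to $J_s$ and $J_{s+1}$. Comparing $\hat v^j$ with a vector of $\mathcal V_j\cap\mathcal K_s$ and using (8) gives $D_s(\hat v^j)\le\kappa\xi$.

The vector $\hat v^j$ meets at most $m+1$ clusters of segment $s+1$. In each of them, the linear program defining $D_{s+1}(\hat v^j)$ has a basic solution with at most $m$ nonzero entries, by (A2). So this distance is attained by some $w$ with $\|w\|_0\le m(m+1)$. Since $\hat v^j-w\in\mathcal K_{s+1}$ has $\ell_1$ norm at most $2R$, this $w$ is feasible in Step 2. Hence
$$\|\hat w^j\|_1\le D_{s+1}(\hat v^j)\le R.$$
The vector $\hat v^j-\hat w^j$ is sparse, so (8) gives $D_{s+1}(\hat v^j-\hat w^j)\le\kappa\xi$. By the triangle inequality,
$$D_{s+1}(\hat w^j)\ge\|\hat w^j\|_1-\kappa\xi,\qquad D_{s+1}(\hat v^j)\le\|\hat w^j\|_1+\kappa\xi.\tag{11}$$
For the channel attaining the maximum in $\xi_s$, the bound $D_s(\hat v^j)<\xi$ forces $D_{s+1}(\hat v^j)\ge\xi$. So the selected vector $\hat w$ has $z:=\|\hat w\|_1\ge(1-\kappa)\xi$.

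**The sign of $T_J$.** Condition on copies 1–3. Let $J$ be a fixed $(\xi,y)$-long block, with $y\ge2$, and put $Z_J=\langle\tilde Wu,Y^{(6)}v\rangle_J$. Apply Lemma 1 to $\tilde W$ with $B=Xv$, and the Gaussian tail bound to $E^{(6)}v$. With probability at least $1-4e^{-y}$,
$$|Z_J-\langle Xu,Xv\rangle_J|\le\epsilon\|Xv\|_J+R\epsilon\xi\le\kappa\|Xv\|_J+\kappa\xi .$$
If $J\subset\mathcal T^s$, then $\|Xv\|_J\le\kappa\xi$ by (4), so $|Z_J|\le3\kappa\xi$.

If $J\subset\mathcal T^{s+1}$, then (A4), (4) and (11) give $\|Xv\|_J\le z+\kappa\xi$ and
$$\langle Xu,Xv\rangle_J=\frac{\|X\hat w\|_J^2}{z}+\langle Xu,X(v-\hat w)\rangle_J\ge\frac{\rho^2(z-\kappa\xi)^2}{z}-\kappa\xi\ge\rho^2z-3\kappa\xi .$$
Therefore $Z_J\ge(\rho^2-\kappa)z-5\kappa\xi\ge13\kappa\xi$.

The same bounds hold for $(u',v')$ with the segments exchanged. So, with probability at least $1-8e^{-y}$, we have $T_J<0$ if $J\subset\mathcal T^s$ and $T_J>0$ if $J\subset\mathcal T^{s+1}$.

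**Bisection.** Put $\ell_*=h_0+C_0H(\xi,7x)$. List the powers of two that are at least $\ell_*$ as $\ell_0<\ell_1<\cdots$. A block of length $\ell_i$ inside one segment is $(\xi,2^i\cdot7x)$-long. At most 16 blocks of this length lie in $(\tau_s-8\ell_i,\tau_s+8\ell_i)$. Those of them contained in $\mathcal T^s$ or $\mathcal T^{s+1}$ all have the correct sign, for all $i$, except with probability
$$\sum_{i\ge0}128\exp(-2^i\cdot7x)\le256e^{-7x}\le e^{-x}.$$

An update can discard $\tau_s$ only if $J\subset\mathcal T^s$ and $T_J>0$, or if $J\subset\mathcal T^{s+1}$ and $T_J\le0$. Since $L<8\ell$, induction shows that $\tau_s$ stays in $[t_-,t_+]$ as long as $\ell\ge\ell_*$. If this covers every round, then $\hat\tau_s=\tau_s$. Otherwise, at the first round with $\ell<\ell_*$, both points lie in the current interval. Then
$$|\hat\tau_s-\tau_s|<8\ell_*\le56\{h_0+C_0H(\xi,x)\}.$$
This proves (3). ∎

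## Appendix 2: Proof of Theorem 2

Put $d_0=\lfloor(d-1)/2\rfloor\ge d/4$. Define $\theta\in(0,0.21)$ by $\cos\theta=1-2\xi^2$. For a random $N\times h$ matrix $F$ and a unit vector $u\in\mathbb R^2$, let $P_u$ be the law of $(u_1F,u_2F)$ observed in white noise of variance $\sigma^2$.

**Lemma 3.** *Let $c$ be below a small absolute constant, let $x>0$, and let $h\le cH(\xi,x)$ be a positive integer. There is a random $F$, of rank at most $d_0$ and with all columns of norm $\sqrt N$, such that $\mathrm{KL}(P_{u'},P_u)\le104cx$ whenever $\langle u,u'\rangle=\cos\theta$.*

*Proof.* Put $M=Nh$, $b=\min(N,h)$ and $\beta=2/\sigma^2$. Let $F'$ be an independent copy of $F$, let $G$ be standard Gaussian, and define
$$\mathcal L(y)=\mathrm E_{F'}\exp\{\langle y,F'\rangle/\sigma^2-M/(2\sigma^2)\},\qquad f(t)=\mathrm E\log\mathcal L(tF+\sigma G).$$
The density of $P_u$ with respect to pure noise is $\mathcal L(u_1Y_1+u_2Y_2)$. Hence $\mathrm{KL}(P_{u'},P_u)=f(1)-f(\cos\theta)$.

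The function $f$ is convex because $\log\mathcal L$ is. Also $f(1)\ge0$, since it is a divergence. So
$$f(1)-f(\cos\theta)\le(1-\cos\theta)\{f(2)-f(1)\}\le2\xi^2f(2).$$
Jensen's inequality over $G$ now gives
$$\mathrm{KL}(P_{u'},P_u)\le2\xi^2\Lambda,\qquad \Lambda=\mathrm E_F\log\mathrm E_{F'}e^{\beta\langle F,F'\rangle}.\tag{12}$$

*A sign prior.* Cut the shorter side of the matrix into at most $d_0$ parts of size at most $g=\lceil b/d_0\rceil$. For each index of the longer side and each part, fill the corresponding entries with one independent random sign. The rank is at most $d_0$. Since $\log\cosh t\le\min(t,t^2/2)$ for $t\ge0$, (12) yields
$$\mathrm{KL}\le4\xi^2M\min(\sigma^{-2},g\sigma^{-4}).\tag{13}$$
If $h\le2c\sigma^2x/(N\xi^2)$, this is at most $8cx$. Otherwise $h$ is at most $2c$ times the minimum in (1). Then
$$M\le2c\sigma^4x/\xi^2,\tag{14}$$
and $h$ is at most $6c$ times one of the three terms in the second entry of that minimum.

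For either of the first two terms we get $Mb\le6cd\sigma^4x/\xi^2$, using $c\le1/6$. As $g\le1+4b/d$, (13) and (14) give $\mathrm{KL}\le104cx$. If $b\le2d_0$, then $g\le2$, and they give $\mathrm{KL}\le16cx$. The remaining case is
$$b>2d_0,\qquad M\le6cd^2\sigma^4\le96cd_0^2\sigma^4.\tag{15}$$

*A rotation-invariant prior.* In case (15), let $F=\sqrt{N/d_0}\,U\Phi^\top$. Here $U$ is a uniform $N\times d_0$ orthonormal frame, and $\Phi$ is an independent $h\times d_0$ matrix of random signs. Every column of $F$ has norm $\sqrt N$.

Realize $U$ by the QR decomposition of a standard Gaussian matrix $G_0$. The triangular factor is independent of $U$, and its mean is a diagonal matrix $\Omega$ with entries $\mathrm E\chi_{N-q+1}$, $q\le d_0$. By (F1), these are at least $\sqrt{N-q}\ge\sqrt{N/2}$. Since $U=\mathrm E[G_0\Omega^{-1}\mid U]$, Jensen's inequality gives $\mathrm E\exp\langle\sqrt NU,T\rangle\le\exp\|T\|_F^2$ for every $T$. Therefore
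$$\mathrm E_{F'}e^{\beta\langle F,F'\rangle}\le\mathrm E_{\Phi'}\exp\big(\beta^2\|F\Phi'\|_F^2/d_0\big).\tag{16}$$
The right side is always at most $e^{\beta^2Mh}$.

For a sign vector $\varphi$ and a standard Gaussian vector $\eta$,
$$\mathrm Ee^{t\|F\varphi\|^2}=\mathrm Ee^{\sqrt{2t}\langle F^\top\eta,\varphi\rangle}\le\mathrm Ee^{t\|F^\top\eta\|^2}=\det(I-2tFF^\top)^{-1/2}\le e^{2tM},$$
provided that $4t\|F\|_{\rm op}^2\le1$. By (F3), $\|F\|_{\rm op}^2\le C_1M/d_0$ with probability at least $1-2e^{-h}$. On this event, (15) permits $t=\beta^2/d_0$ for small $c$. Multiplying over the $d_0$ columns of $\Phi'$ then bounds (16) by $e^{2\beta^2M}$. Thus
$$\Lambda\le(2+2he^{-h})\beta^2M\le12M/\sigma^4.$$
By (12) and (14), $\mathrm{KL}\le48cx$. ∎

**The models.** Group the channels into pairs. At each time, pair $l$ has signal $(u_{l1}F_l,u_{l2}F_l)$. The unit loading $u_l$ is constant on segments, with angle in $\{\pm\pi/4,\ \pm\pi/4+\theta\}$. The factor $F_l$ consists of independent draws from Lemma 3 on certain windows, and of ones elsewhere. Each segment will meet at most two windows. At each change, some pair will have old and new loadings with $|\langle u,u'\rangle|\le\cos\theta$.

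We check that these models lie in $\mathcal P$. Assumption (A1) holds because $2d_0+1\le d$. Assumption (A2) holds with $m=1$ and $R=3$, because the two coordinates of a loading have absolute ratio between $1/2$ and $2$.

With $q_l=\langle u_l,v_{(l)}\rangle$, we have
$$D_s(v)=\sum_l|q_l|/\|u_l\|_\infty,\qquad\text{so}\qquad\|q\|_1\le D_s(v)\le\sqrt2\|q\|_1.$$
If $j$ belongs to a changed pair $l$ and $v_j=1$, then
$$\langle u,v_{(l)}\rangle^2+\langle u',v_{(l)}\rangle^2\ge1-|\langle u,u'\rangle|\ge2\xi^2.$$
Hence $\xi_s\ge\xi$.

Finally, suppose that at every time the factor columns of different pairs have cosine at most $1/6$ in absolute value. A sparse $v$ meets at most four pairs, so
$$\|Xv\|_J^2\ge\tfrac12\|q\|_2^2\ge\tfrac18\|q\|_1^2\ge\tfrac1{16}D_s(v)^2.$$
Also $\|X_j\|_J\le1$, so (A4) holds. For a single pair, the cosine condition is empty.

**Proof of (a).** Cut the grid into $S_0=\lfloor n/(2\Delta)\rfloor$ cells of length at least $2\Delta$. The windows are the first $\Delta$ points of the cells. Use Lemma 3 with $h=\Delta$ and $x=\log(pn/\Delta)$.

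Under $P_0$, all angles alternate between $\pi/4$ and $-\pi/4$ from cell to cell, so $S=S_0$. An alternative $P_q$ adds $\theta$ to the angle of one pair on one window, so $S=S_0+1$. There are $Q=pS_0/2\ge pn/(8\Delta)$ alternatives.

If $p>2$, multiply each $F_l$ on the left by an independent uniform orthogonal matrix. This preserves row spaces and column norms. By (F4), the cosine condition fails with probability at most $p^2ne^{-N/72}/4<0.01$. Reveal these matrices to the statistician. They can then be undone without changing the noise law, so they play no role in the testing problem.

The likelihood ratios $L_q=dP_q/dP_0$ are independent under $P_0$, and
$$\mathrm{KL}(P_q,P_0)\le k_0:=104c\log(8Q).$$
Since $\mathrm E_q(\log L_q)_-=\mathrm E_0[L_q(\log L_q)_-]\le1$, Markov's inequality gives $P_q(L_q>\sqrt Q)\le2(k_0+1)/\log Q$ for $Q>1$.

Under $P_0$, the average of the variables $L_q1\{L_q\le\sqrt Q\}$ therefore has mean at least $1-2(k_0+1)/\log Q$. Its variance is at most $Q^{-1/2}$. For the uniform mixture $\bar P$ of the alternatives, we obtain
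$$\mathrm{TV}(\bar P,P_0)=\mathrm E_0\Big(1-\frac1Q\sum_qL_q\Big)_+\le\frac{2(k_0+1)}{\log Q}+Q^{-1/4}.$$
For $Q\ge e^{20}$ and small $c$, this is at most $1/2$. For $Q<e^{20}$, convexity and Pinsker's inequality give $\mathrm{TV}\le\sqrt{k_0/2}\le1/2$ for small $c$.

So any $\hat S$ errs with probability at least $1/4$ under $P_0$ or $\bar P$. Both priors give mass at least $0.99$ to $\mathcal P$. This proves (a).

**Proof of (b).** The claim is trivial if $h=0$. Otherwise use one pair, and set any further channels to zero. Let the angle alternate between $\pi/4$ and $\pi/4+\theta$ from segment to segment.

Choose each $\tau_s$ independently and uniformly from $\{(2s-1)\Delta+1,\ (2s-1)\Delta+1+h\}$. Window $s$ consists of the $h$ points whose segment depends on this choice. All segments have length at least $\Delta$.

The windows give $S-1$ independent binary testing problems, and the remaining data carry no information about them. Each has divergence at most $104cx\le x$. By (F5), each has Bayes error at least $e^{-x}/4$. The posterior is a product, so no rule solves all of them with probability above $(1-e^{-x}/4)^{S-1}$. An estimator with all errors below $h/2$ would solve all of them. ∎

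## Appendix 3: Proof of Theorem 3

By (10) and the calculation leading to (9), the core $J_s$ is $(\gamma,x_{|J_s|})$-long. Write $\lambda=\lambda_{J_s}\le\epsilon\gamma$. For $|A|\le m+1$, (7) gives
$$\tfrac12\rho^2\delta_s(A)-\lambda\le\hat\delta_s(A)\le2\delta_s(A)+\lambda .$$

If $A$ is a $\zeta$-circuit, then $\hat\delta_s(A)\le\lambda$. Each nonempty proper subset has $\hat\delta_s(A')\ge2\gamma-\epsilon\gamma>\gamma$. So $A$ is linked, and every true cluster is connected.

Now let $A$ meet several clusters and satisfy $\hat\delta_s(A)\le\lambda$. Then $\delta_s(A)\le4\lambda/\rho^2$. Since $D_s$ and the $\ell_1$ norm are additive over clusters, the intersection $A'$ of $A$ with some cluster is nonempty and has $\delta_s(A')\le\delta_s(A)$. Hence $\hat\delta_s(A')\le9\lambda/\rho^2<\gamma$, and $A$ is not linked. ∎

## Appendix 4: Other Useful Results

*Proof of Proposition 1.* The optimality condition in $b_k$ gives
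$$\Big|\sum_iY_{i1}(t_k)\{Y_{i2}(t_k)-\hat b_kY_{i1}(t_k)\}\Big|\le2\lambda_1+\lambda_2=o(N).$$
By the law of large numbers, $|\hat b_k|\to\phi_k^2/(\phi_k^2+\sigma^2)$ in probability. These $n$ limits are distinct. ∎

This example satisfies (A1)–(A4) with $d=m=1$, $R=2$, $\rho=\phi_1$ and $h_0=0$, and it has $\xi_1=1$. So Algorithm 1 recovers it exactly with probability tending to one.

*Proof of Proposition 2.* Clearly $\|X_j\|_J\le1$. At each time there are at most $p$ factor coordinates, since the loadings of each cluster span $\mathbb R^{m_l}$. By Hoeffding's inequality, all their empirical second moments, at all times, are within $\phi/\{2(m+1)^3\}$ of their means with probability at least $1-\alpha$.

For sparse $v$, let $q$ stack the vectors $q_l=\sum_{j\in\text{cluster }l}v_ja_j$. At most $(m+1)^2$ of these are nonzero, so $q$ has at most $(m+1)^3$ nonzero coordinates. Hence $\|Xv\|_J^2\ge\phi\|q\|_2^2/2$. The inradius condition gives
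$$D_s(v)\le\sum_l\|q_l\|_2/r_0\le(m+1)\|q\|_2/r_0 .$$
Combining the two bounds proves (A4). ∎

## Appendix 5: Standard Inequalities in Probability

**(F1)** A 1-Lipschitz function $f$ of a standard Gaussian vector has $P(f>\mathrm Ef+\sqrt{2t})\le e^{-t}$ and $\mathrm{Var}f\le1$ (Boucheron et al. 2013). A standard Gaussian $a\times b$ matrix has $\mathrm E\|G\|_{\rm op}\le\sqrt a+\sqrt b$ (Vershynin 2018).

**(F2)** $P(\chi_k^2\le k-2\sqrt{kt})\le e^{-t}$ (Laurent and Massart 2000).

**(F3)** For an absolute constant $C_1$, an $h\times k$ matrix of independent signs with $k\le h$ has $\|\Phi\|_{\rm op}^2\le C_1h$ with probability at least $1-2e^{-h}$ (Vershynin 2018, Theorem 4.4.5).

**(F4)** Independent uniform unit vectors in $\mathbb R^N$ satisfy $P(|\langle u,u'\rangle|>t)\le2e^{-Nt^2/2}$ (Ball 1997).

**(F5)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Chapter 2).
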